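# One Comparison Suffices: An Elementary Proof of the Pretrain-Then-Calibrate Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrain-then-calibrate moves a learned decision rule toward a safe rule and uses validation data to decide where to stop. Its main theorem shows that three calibrators return a rule that is feasible with high confidence and nearly optimal along the path. The existing proof imports the sharp Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and high-dimensional central limit and bootstrap theorems. We prove the whole theorem, with the same rates and hypotheses, from Taylor's formula, Gaussian integration by parts, and the inequalities of Hoeffding and Bernstein. The main step is a single Lindeberg comparison between the validation average and the Gaussian vector that the calibrator simulates. This one comparison accounts for non-normality, covariance estimation and studentization.

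## 1 Introduction

Safe contextual optimization seeks a map from contexts to decisions that has low expected cost and satisfies a random constraint with prescribed probability. Anonymous (2026) approaches this problem by interpolating between a pretrained rule and a safe reference rule. A candidate on the path is accepted if its validated safety exceeds the target by a margin, and the cheapest accepted candidate is returned. Theorem 2 of that paper establishes feasibility and pathwise optimality for three margins: one of DKW type and two based on Gaussian maxima.

The Gaussian margins are the difficult case. For them the theorem does not assume a convex constraint, so the safety indicators of different candidates may be arbitrarily dependent. The error must nevertheless grow only polylogarithmically in the number of candidates. The existing proof cites Theorems EC.9 and EC.10 of Lam & Qian (2019), which rest on the central limit and multiplier bootstrap theorems of Chernozhukov et al. (2017). In full, this route contains an interpolation with a recursive error bound, the anti-concentration inequality of Nazarov (2003), a comparison of two Gaussian laws, and a separate analysis of studentization. The remaining parts use the sharp DKW inequality (Massart, 1990; Reeve, 2024). Recent central limit theorems could be substituted and have better rates, but their proofs are much longer than the one given here.

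**Main Idea and Contributions.** We give a short proof that uses none of these results. It rests on three observations.

First, the validation average can be compared *directly* with the simulated Gaussian. A Lindeberg swap tolerates a small mismatch of covariances. Estimating the covariance and estimating the standard deviations both produce such a mismatch, so neither needs its own approximation theorem.

Second, for the logistic test function $f$, the error of a swap is proportional to $f(1-f)$. One integration by parts bounds the Gaussian mean of this quantity. Applied to the Gaussian summands already swapped in, that bound replaces the recursion. Applied once more, it removes the smoothing.

Third, the remaining claims each depend on one deterministic candidate: the last infeasible one for DKW feasibility, and the best comparator for optimality. Hoeffding's inequality then gives the stated constants.

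The logistic function, the integration by parts and the one-candidate argument all have precedents, which Appendix A credits. Our contribution is their combination into a short, complete proof.

## 2 Methodology

We recall the procedure of Anonymous (2026). Decisions lie in a convex set $\Omega$. Given a context $\boldsymbol x$ and an outcome $\boldsymbol z$, a rule $\boldsymbol w(\cdot)$ incurs cost $c(\boldsymbol w(\boldsymbol x),\boldsymbol z)$ and is safe if $g(\boldsymbol w(\boldsymbol x),\boldsymbol z)\le0$. Fix $\alpha\in(0,1)$ and $\beta\in(0,1/2)$. All probabilities are conditional on the training data, so the pretrained rule $\boldsymbol w^{\rm pre}$ is deterministic.

**Path candidates.** A reference rule $\boldsymbol w_0$ is safe almost surely. For a grid $0\le\lambda_1<\dots<\lambda_p=1$, put
$$\boldsymbol w_j:=(1-\lambda_j)\boldsymbol w^{\rm pre}+\lambda_j\boldsymbol w_0 .$$
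Let $R_j$ be the probability that $\boldsymbol w_j$ is safe and $C_j$ its expected cost. Thus $R_p=1$. Candidate $j$ is *infeasible* if $R_j<1-\alpha$.

**Validation statistics.** There are $n$ i.i.d. validation pairs. Let $Y_{ij}$ indicate that $\boldsymbol w_j$ is safe on pair $i$, and let $\widehat R_j,\widehat C_j$ be the sample averages corresponding to $R_j,C_j$. Set
$$\widehat\Sigma_{jk}:=\frac1n\sum_{i=1}^nY_{ij}Y_{ik}-\widehat R_j\widehat R_k,\qquad \widehat\sigma_j^2:=\widehat\Sigma_{jj}\le\tfrac14 .$$

**Three calibrators.** Given the validation data, draw $Z\sim\mathcal N(0,\widehat\Sigma)$. Let $q^{\mathsf U}$ and $q^{\mathsf N}$ be the conditional lower $(1-\beta)$-quantiles of $\max_jZ_j$ and $\max_{j:\widehat\sigma_j>0}Z_j/\widehat\sigma_j$, respectively, with $q^{\mathsf N}:=0$ if every $\widehat\sigma_j$ vanishes. Both are nonnegative because $\beta<1/2$. The margins are
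$$M_j^{\mathsf D}:=\sqrt{\frac{\log(1/\beta)}{2n}},\qquad M_j^{\mathsf N}:=\frac{q^{\mathsf N}\widehat\sigma_j}{\sqrt n},\qquad M_j^{\mathsf U}:=\frac{q^{\mathsf U}}{\sqrt n}.$$
Calibrator $\mathsf m$ *accepts* $j$ if $\widehat R_j-M_j^{\mathsf m}\ge1-\alpha$. Its output $j^*_{\mathsf m}$ minimizes $\widehat C_j$ over the accepted candidates, and equals $p$ if there are none.

## 3 Theoretical Guarantees

We first state the comparison inequality and then the theorem. Proofs are in Appendix B. Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and inequalities between vectors are coordinatewise.

### 3.1 Behavior of the Logistic Test Function

For $u\in\mathbb R^d$, define
$$f(u):=\frac1{1+\sum_je^{u_j}},\qquad \pi_j(u):=e^{u_j}f(u),\qquad v(u):=f(u)(1-f(u)).$$
Note that $\sum_j\pi_j=1-f$. For a random vector $\xi$, put $\tau(\xi):=\max_j\mathbb E\big[|\xi_j|^3e^{3\|\xi\|}\big]$.

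**Lemma 1 (Cost of one swap).** *Let $u\in\mathbb R^d$.*

*(i) If $\xi,\xi'$ are centered and their covariance matrices differ entrywise by at most $\Delta$, then*
$$|\mathbb Ef(u+\xi)-\mathbb Ef(u+\xi')|\le3v(u)\{\Delta+\tau(\xi)+\tau(\xi')\}.$$

*(ii) If $G$ is a centered Gaussian vector with unit variances and $s>0$, then $\mathbb Ev(u+sG)\le\mathbb E\|G\|/s$.*

**Proposition 1 (Comparison with a mismatched Gaussian).** *Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. and centered with $\|X_1\|\le B$. Let $G\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal and may be singular. Suppose that $L\ge\max\{1,\log(2d),\log n\}$ and $\rho>0$ satisfy*
$$\max_{j,k}|\mathbb EX_{1j}X_{1k}-\Gamma_{jk}|\le\rho,\qquad B^2L\le n\rho^3 .$$
*Then, for a universal constant $K_0$ and every $t\in\mathbb R^d$,*
$$\mathbb P\Big(n^{-1/2}\sum_{i=1}^nX_i\le t\Big)\ge\mathbb P(G\le t)-K_0L\sqrt\rho .$$

### 3.2 Feasibility and Pathwise Optimality

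Let $a:=\min\{\alpha,1-\alpha\}$. For a universal constant $K$, define
$$\mathfrak E_{\mathsf D}:=0,\qquad \mathfrak E_{\mathsf N}=\mathfrak E_{\mathsf U}:=K\left(\frac{\log^7(pn)}{na}\right)^{1/6}.$$

**Theorem 1 (Theorem 2 of Anonymous, 2026).** *Let $\mathsf m\in\{\mathsf D,\mathsf N,\mathsf U\}$. If $\mathsf m=\mathsf D$, assume that $g(\cdot,\boldsymbol z)$ is convex for every $\boldsymbol z$. Otherwise assume $pn\ge2$.*

*(i) Feasibility.* $\ \mathbb P(R_{j^*_{\mathsf m}}\ge1-\alpha)\ge1-\beta-\mathfrak E_{\mathsf m}$.

*(ii) Pathwise optimality. Assume $|c|\le B_c$ and let $\delta\in(0,1)$. With $\kappa_{\mathsf D}:=1$ and $\kappa_{\mathsf N}=\kappa_{\mathsf U}:=p$, put*
$$\eta_{\mathsf m}:=\sqrt{\frac{\log(\kappa_{\mathsf m}/\beta)}{2n}}+\sqrt{\frac{\log(2\kappa_{\mathsf m}/\delta)}{2n}},\qquad \varepsilon_{\rm cost}:=2B_c\sqrt{\frac{2\log(4p/\delta)}n}.$$
*If $\eta_{\mathsf m}\le\alpha$, then*
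$$\mathbb P\Big(C_{j^*_{\mathsf m}}\le\min_{j:\,R_j\ge1-\alpha+\eta_{\mathsf m}}C_j+\varepsilon_{\rm cost}\Big)\ge1-\delta .$$

In the original statement, $\mathfrak E_{\mathsf N}$ and $\mathfrak E_{\mathsf U}$ consist of the term above plus further nonnegative terms of lower order. Theorem 1 therefore implies that statement, with its universal constant $K_{\rm G}$ equal to $K$ and any $k_{\rm G}>0$.

## 4 Conclusion

The guarantees for the three high-confidence calibrators follow from one Lindeberg comparison and scalar concentration inequalities. The comparison treats the two Gaussian calibrators together and allows arbitrary dependence among the candidates. We have kept the exponent $1/6$ of the original theorem and have not tried to optimize $K$.

## A Additional Related Work

**Gaussian approximation.** The swapping method is due to Lindeberg (1922). Chatterjee (2006) and Chernozhukov et al. (2013) developed comparison arguments with smooth maxima. The rate in Proposition 1 is known: it follows from the central limit theorem of Chernozhukov et al. (2017) and the Gaussian comparison of Chernozhukov et al. (2022). Rates of order $n^{-1/2}$, up to logarithms, now hold for singular covariances (Chernozhukov et al., 2026; Lopes & Masini, 2026). Those results are stronger than Theorem 1 requires.

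**Logistic smoothing and anti-concentration.** The function $f$ appears in McFadden (1989), and Gao & Zhang (2026) and Chernozhukov et al. (2026) use it for Gaussian approximation. The last of these is the closest work on the analytic side. It bounds logistic derivatives in expectation and includes a logistic–Slepian comparison for matching covariances, with a fourth-order remainder. Our argument stops at third order and absorbs the covariance mismatch into the swap.

Lemma 1(ii) is a logistic form of the integration by parts with which Chernozhukov & Koike (2026, Theorem 1) prove Nazarov's inequality. We keep the function smooth and so need no passage to the limit. Exploiting the Gaussian part of a hybrid sum is also an established idea; see Lopes (2022) and Aronow & Lopatto (2026, Corollary 3.2).

**Validation and risk control.** The Gaussian calibrators originate with Lam & Qian (2019). Bounding a random critical value by a deterministic quantile follows Chernozhukov et al. (2013). Our treatment of calibrator $\mathsf D$ adapts the observation of Bates et al. (2021) that a monotone risk needs a confidence bound at only one point. From Anonymous (2026) we retain the nesting argument, the separate treatment of candidates with very small $R_j$, and the union bound on the Gaussian margins.

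## B Proofs in Section 3

We write $A\lesssim A'$ if $A$ is at most a universal constant times $A'$. We use three textbook facts (see Boucheron et al., 2013, for the first two). Here $\bar U$ is the mean of $n$ independent copies of $U$, and $t>0$.

- **Hoeffding.** If $U$ lies in an interval of length $\ell$, then $\mathbb P(\bar U-\mathbb EU\ge t)\le e^{-2nt^2/\ell^2}$.
- **Bernstein.** If $|U-\mathbb EU|\le b$ and $\operatorname{var}U\le\sigma^2$, then $\mathbb P(|\bar U-\mathbb EU|>t)\le2\exp\{-nt^2/(2\sigma^2+2bt/3)\}$.
- **Integration by parts.** If $G\sim\mathcal N(0,\Gamma)$ and $\psi$ is smooth with bounded gradient, then $\mathbb E[G_j\psi(G)]=\sum_k\Gamma_{jk}\mathbb E[\partial_k\psi(G)]$.

### B.1 The Comparison Inequality

*Proof of Lemma 1.* (i) Fix $y\in\mathbb R^d$. Put $\varphi(s):=f(u+sy)$ and $m_k:=\sum_j\pi_j(u+sy)y_j^k$. Differentiation gives
$$\varphi'=-\varphi m_1,\qquad\varphi''=\varphi(2m_1^2-m_2),\qquad\varphi'''=\varphi(-6m_1^3+6m_1m_2-m_3).$$
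Since $\sum_j\pi_j\le1$, Hölder's inequality bounds each of $|m_1|^3$, $|m_1m_2|$ and $|m_3|$ by $\sum_j\pi_j(u+sy)|y_j|^3$. Moving from $u$ to $u+sy$, with $s\in[0,1]$, multiplies $f\pi_j=e^{u_j}f^2$ by at most $e^{3\|y\|}$. Hence
$$|\varphi'''(s)|\le13\,e^{3\|y\|}f(u)\sum_j\pi_j(u)|y_j|^3 .$$
Apply Taylor's formula with $y=\xi$ and take expectations. With $f,\pi_j,v$ evaluated at $u$,
$$\Big|\mathbb Ef(u+\xi)-f-f\Big(\sum_{j,k}\pi_j\pi_k\mathbb E\xi_j\xi_k-\frac12\sum_j\pi_j\mathbb E\xi_j^2\Big)\Big|\le\frac{13}6\,v\,\tau(\xi).$$
The same holds for $\xi'$. The two quadratic terms differ by at most $f\{(1-f)^2+(1-f)/2\}\Delta\le\frac32v\Delta$, which proves (i).

(ii) Let $\Gamma$ be the covariance of $G$, so that $\Gamma_{jj}=1$ and $\Gamma_{jk}\le1$. We have $\partial_k\pi_j=\pi_j(\mathbb 1\{j=k\}-\pi_k)$. Evaluating all functions at $u+sG$ and integrating by parts,
$$\mathbb E\|G\|\ge\mathbb E\sum_jG_j\pi_j=s\,\mathbb E\Big[\sum_j\pi_j-\sum_{j,k}\Gamma_{jk}\pi_j\pi_k\Big]\ge s\,\mathbb E\big[(1-f)-(1-f)^2\big]=s\,\mathbb Ev.\qquad\square$$

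*Proof of Proposition 1.* Taking $K_0\ge4$, we may assume $L\sqrt\rho\le1/4$. Then $\rho\le1/16$, so $1/2\le\mathbb EX_{1j}^2\le2$ and $B\ge1/2$. Put
$$S:=n^{-1/2}\sum_iX_i,\qquad\theta:=\sqrt{L/\rho},\qquad h:=\theta/\sqrt n .$$
The hypotheses give $hB\le\rho$, $h\le2\rho\le1/(8L^2)$, and $e^{-L}\le1/n\le4\rho^3$. Also $\mathbb Ee^{\sqrt L\|G\|}\le2de^{L/2}\le e^{3L/2}$, so Jensen's inequality yields
$$\mathbb E\|G\|\le\tfrac32\sqrt L,\qquad\mathbb Ee^{6h\|G\|}\le e^{9h\sqrt L}\lesssim1.\tag{1}$$

**Swapping.** The covariances of $hX_1$ and $hG$ differ entrywise by at most $h^2\rho$. Their third-order terms are of the same size:
$$\tau(hX_1)\le2h^3Be^{3hB}\lesssim h^2\rho,\qquad\tau(hG)\le h^3\big(15\,\mathbb Ee^{6h\|G\|}\big)^{1/2}\lesssim h^2\rho .$$
The second bound uses Cauchy–Schwarz and $\mathbb EG_j^6=15$.

Let $G^{(1)},\dots,G^{(n)}$ be independent copies of $G$, independent of the $X_i$. For $b\in\mathbb R^d$ and $0\le k<n$, set
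$$W_k:=b+h\sum_{i\le k}G^{(i)}+h\sum_{i\ge k+2}X_i .$$
By Lemma 1(i),
$$|\mathbb Ef(W_k+hX_{k+1})-\mathbb Ef(W_k+hG^{(k+1)})|\lesssim h^2\rho\,\mathbb Ev(W_k).$$
Given the $X_i$, the vector $W_k$ is distributed as a translate of $h\sqrt k\,G$. Lemma 1(ii) and (1) therefore give $\mathbb Ev(W_k)\lesssim\sqrt L/(h\sqrt k)$ for $k\ge1$. For $k=0$ we use $v\le1$. The swaps telescope, so
$$|\mathbb Ef(b+\theta S)-\mathbb Ef(b+\theta G)|\lesssim h^2\rho+h\rho\sqrt{Ln}=h^2\rho+L\sqrt\rho\lesssim L\sqrt\rho.\tag{2}$$

**Removing the smoothing.** If some $u_j>0$, then $f(u+L\mathbf 1)\le e^{-L}$. If $u\le0$, then $1-f(u-2L\mathbf 1)\le de^{-2L}\le e^{-L}$. Consequently,
$$\mathbb P(S\le t)\ge\mathbb Ef(\theta(S-t)+L\mathbf 1)-e^{-L},\qquad\mathbb P(G\le t)\le\mathbb Ef(\theta(G-t)-2L\mathbf 1)+e^{-L}.\tag{3}$$
Since $\frac d{ds}f(u+s\mathbf 1)=-v(u+s\mathbf 1)$, Lemma 1(ii) also gives
$$\mathbb Ef(\theta(G-t)-2L\mathbf 1)-\mathbb Ef(\theta(G-t)+L\mathbf 1)\le\frac{3L\,\mathbb E\|G\|}\theta\lesssim L\sqrt\rho.\tag{4}$$
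Combining (3), (4), and (2) with $b=L\mathbf 1-\theta t$ proves the claim. $\square$

### B.2 Proof of Theorem 1

Since $R_p=1$, the output can be infeasible only if an infeasible candidate is accepted.

**(i) Feasibility for $\mathsf D$.** For $j<k$, the rule $\boldsymbol w_k$ is a convex combination of $\boldsymbol w_j$ and $\boldsymbol w_0$. Convexity of $g$ thus gives $Y_{ij}\le Y_{ik}$ almost surely. Let $k$ be the largest infeasible index; if there is none, we are done. Accepting any $j\le k$ forces
$$\widehat R_k\ge\widehat R_j\ge1-\alpha+M_j^{\mathsf D}>R_k+\sqrt{\log(1/\beta)/(2n)}.$$
By Hoeffding's inequality, this has probability at most $\beta$.

**(i) Feasibility for $\mathsf N$ and $\mathsf U$.** Write $q:=q^{\mathsf m}$, and put
$$L:=\log(pn),\qquad r:=\Big(\frac L{na}\Big)^{1/3},\qquad\varepsilon:=L\sqrt r=\Big(\frac{L^7}{na}\Big)^{1/6}.$$
We will take $K\ge10$, so we may assume $p\ge2$ and $\varepsilon\le1/10$. This forces $n\ge2$, and hence $L\ge1$, $r\le1/100$ and $1/n\le\varepsilon$.

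*Step 1: a good event.* Let $J:=\{j:a/2<R_j<1-\alpha\}$, and let $\Sigma$ be the covariance matrix of $(Y_{1j})_j$. For $j\in J$, we have $\sigma_j^2:=R_j(1-R_j)\ge a/4$. Put $V_{ij}:=(Y_{ij}-R_j)/\sigma_j$, and consider the variables
$$V_{ij}\ \ (j\in J),\qquad V_{ij}V_{ik}\ \ (j,k\in J),\qquad Y_{ij}/a\ \ (R_j\le a/2).$$
For each $i$ there are at most $2p^2$ of them. Each has absolute value and second moment at most $4/a$. Let $\mathcal E$ be the event that all their sample means are within $r$ of their expectations. Since $nar^2=L/r\ge100L$, Bernstein's inequality gives
$$\mathbb P(\mathcal E^c)\le4p^2\exp\Big(-\frac{nar^2}{8+16r/3}\Big)\le4p^2e^{-10L}\le\frac1n\le\varepsilon .$$
On $\mathcal E$, a candidate with $R_j\le a/2$ has $\widehat R_j<a\le1-\alpha$ and is rejected. So only the infeasible candidates in $J$ remain, and we may assume $J\ne\varnothing$. On $\mathcal E$ we also have
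$$|\widehat\Sigma_{jk}-\Sigma_{jk}|\le(r+r^2)\sigma_j\sigma_k\le2r\sigma_j\sigma_k\qquad(j,k\in J).\tag{5}$$
With the deterministic scales $s_j:=\sigma_j\sqrt{1-2r}$, this implies
$$1\le\frac{\widehat\sigma_j^2}{s_j^2}\le1+\frac{4r}{1-2r}\qquad(j\in J).\tag{6}$$

*Step 2: one statistic.* For $j\in J$, put $S_j:=\sqrt n(\widehat R_j-R_j)/s_j$. Define
$$T:=\max_{j\in J}S_j\ \ \text{for }\mathsf N,\qquad T:=\max_{j\in J}s_jS_j\ \ \text{for }\mathsf U .$$
The distribution function $F$ of $T$ is deterministic. If some $j\in J$ is accepted, then $\widehat R_j-R_j>M_j^{\mathsf m}$. On $\mathcal E$ we have $q\widehat\sigma_j\ge qs_j$, so for either calibrator
$$\mathcal E\cap\{j^*_{\mathsf m}\text{ is infeasible}\}\subseteq\mathcal E\cap\{T>q\}.\tag{7}$$

*Step 3: the comparison.* Fix a validation sample in $\mathcal E$. This freezes $q$ and $\widehat\Sigma$. The vector $G:=(Z_j/\widehat\sigma_j)_{j\in J}$ has covariance $\Gamma_{jk}=\widehat\Sigma_{jk}/(\widehat\sigma_j\widehat\sigma_k)$, with unit diagonal. Set $t_j:=q$ for $\mathsf N$ and $t_j:=q/\widehat\sigma_j$ for $\mathsf U$. By the definition of $q$, we have $\mathbb P(G\le t)\ge1-\beta$.

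Draw an independent validation sample, marked by primes, and let $X_{ij}:=(Y'_{ij}-R_j)/s_j$ for $j\in J$. Then $S'=n^{-1/2}\sum_iX_i$ and $\|X_i\|^2\le5/a$. By (5), (6) and $|\Gamma_{jk}|\le1$,
$$|\mathbb EX_{1j}X_{1k}-\Gamma_{jk}|\le\frac{|\Sigma_{jk}-\widehat\Sigma_{jk}|}{s_js_k}+|\Gamma_{jk}|\Big(\frac{\widehat\sigma_j\widehat\sigma_k}{s_js_k}-1\Big)\le\frac{6r}{1-2r}\le7r .$$
Moreover, $(5/a)L=5nr^3\le n(7r)^3$. Proposition 1 therefore applies with $d=|J|$ and $\rho=7r$. Because $q\ge0$ and $s_j\le\widehat\sigma_j$, the event $S'\le t$ implies $T'\le q$ for either calibrator. Hence, for every sample in $\mathcal E$,
$$F(q)\ge\mathbb P(S'\le t)\ge1-\beta-3K_0\varepsilon=:\gamma.\tag{8}$$

*Step 4: a deterministic threshold.* Take $K:=\max\{10,3K_0+1\}$. If $\gamma\le0$, the claim is trivial. Otherwise let $q_0:=\min\{x:F(x)\ge\gamma\}$. By (8), $q\ge q_0$ on $\mathcal E$. Then (7) gives
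$$\mathbb P(j^*_{\mathsf m}\text{ is infeasible})\le\mathbb P(\mathcal E^c)+\mathbb P(T>q_0)\le\varepsilon+1-\gamma\le\beta+K\varepsilon .$$

**(ii) Pathwise optimality.** The Gaussian tail bound $e^{-x^2/2}$, a union bound and $\widehat\sigma_j\le1/2$ give $q^{\mathsf N}\le\sqrt{2\log(p/\beta)}$ and $q^{\mathsf U}\le\sqrt{\log(p/\beta)/2}$. Thus all three calibrators satisfy
$$M_j^{\mathsf m}\le\sqrt{\log(\kappa_{\mathsf m}/\beta)/(2n)}.$$
Let $k$ minimize $C_j$ subject to $R_j\ge1-\alpha+\eta_{\mathsf m}$. This index is deterministic, and it exists because $R_p=1$ and $\eta_{\mathsf m}\le\alpha$. If $k$ is rejected, then
$$R_k-\widehat R_k>\sqrt{\log(2\kappa_{\mathsf m}/\delta)/(2n)}.$$
By Hoeffding's inequality, this has probability at most $\delta/2$.

If $k$ is accepted, then $\widehat C_{j^*_{\mathsf m}}\le\widehat C_k$. The cost difference between two candidates lies in an interval of length $4B_c$. For each $j$ with $C_j>C_k+\varepsilon_{\rm cost}$, Hoeffding's inequality therefore gives
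$$\mathbb P(\widehat C_j\le\widehat C_k)\le\exp\Big(-\frac{n\varepsilon_{\rm cost}^2}{8B_c^2}\Big)=\frac\delta{4p}.$$
Summing over these $j$, we obtain $\mathbb P(C_{j^*_{\mathsf m}}>C_k+\varepsilon_{\rm cost})\le\delta/2+\delta/4<\delta$. $\square$
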